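# Q-Learning in Homogeneous Neural Networks: A Sharp Threshold for Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with function approximation can diverge when its data come from a fixed policy. In practice the data come from the learner's own $\varepsilon$-greedy policy, and whether divergence can then occur is a long-standing question. Known stability theorems for the unmodified algorithm need linear features, a smoothed policy and a very small exploration rate. We show that the answer depends on the discount factor $\gamma$ and the probability $p$ of taking a greedy action. If $p>\gamma^2$, then on ReLU networks of any width and depth, with suitably decaying stepsizes, the long-run root mean square of the value estimates is with high probability at most $R/(1-\gamma/\sqrt p)$, where $R$ bounds the rewards. If $p<\gamma^2$, Q-learning can diverge on a finite Markov decision process. The positive result allows replay and target networks, and its stepsize exponent is optimal. The weights also stay bounded under any positive weight decay, and almost surely for linear features on finite communicating problems.

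## 1 Introduction

Q-learning (Watkins and Dayan, 1992) with a neural network underlies much of deep reinforcement learning (Mnih et al., 2015). It combines function approximation, bootstrapping and off-policy targets, a combination known as the deadly triad. Classical examples show that the value estimates can then tend to infinity (Baird, 1995; Tsitsiklis and Van Roy, 1996).

Those examples fix the distribution of the updates in advance. A practical agent instead acts almost greedily with respect to its current estimates. Sutton and Barto (2018, Section 11.2) raise the possibility that this prevents divergence, and note that neither a counterexample nor an analysis was available. In a large study of deep Q-networks, van Hasselt et al. (2018) saw values that became unrealistically large but did not grow without bound.

Theory has approached the question in three ways:

- (a) by adding projections, truncation or sufficiently strong regularization (Chen et al., 2023; Gallici et al., 2025);
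- (b) by keeping a wide network near its initialization under a fixed behavior policy (Cai et al., 2019; Xu and Gu, 2020);
- (c) by studying the unmodified update with linear features and a smoothed greedy policy (Meyn, 2024; Liu et al., 2025).

In (a) and (b), stability comes from the added constraint. Approach (c) covers neither neural networks nor the $\varepsilon$-greedy recursion itself, and Meyn's theorem needs $\varepsilon$ of order $(1-\gamma)^2$.

This paper locates the threshold. With $A$ actions, it is

$$\varepsilon\,(1-1/A)=1-\gamma^2,$$

for linear models and deep networks alike. Below it, the values are bounded in mean square over time. Above it, they can diverge. The property of the network that we use is *homogeneity*, in the form of Euler's identity $\langle\theta,\nabla Q_\theta\rangle=HQ_\theta$, where $H$ is the depth.

### 1.1 The Results in Detail

We allow arbitrary environments with rewards bounded by $R$. They need not be finite, ergodic or Markov. There are two requirements besides homogeneity.

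- **Mostly Greedy Behavior** (Assumption 1). A greedy action is taken with probability $p>\gamma^2$.
- **Decaying Stepsizes.** The stepsize is $\alpha_t=\alpha(t+1)^{-\kappa}$, with $1-1/H<\kappa\le1$ and $\alpha$ small.

Theorem 1 shows that, with probability $1-Ce^{-c/\alpha}$,

$$\limsup_{T\to\infty}\ \frac{\sum_{t<T}\alpha_t\,Q_{\theta_t}(s_t,a_t)^2}{\sum_{t<T}\alpha_t}\ \le\ \Big(\frac{R}{1-\gamma/\sqrt p}\Big)^2 .$$

The right side does not depend on the width, the depth or the initialization.

**Sharpness and Extensions.** *First*, Theorem 2 gives divergence at every depth when $p<\gamma^2$. *Second*, Theorem 3 shows that the exponent $1-1/H$ cannot be lowered and that the time average cannot be replaced by a supremum. *Third*, Corollary 1 covers softmax exploration at any temperature. *Finally*, Section 4 bounds the weights at all times, for deep networks with any positive weight decay and for linear models with none.

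**Main Ideas of the Proof.** By Euler's identity, the squared weight norm rises with the squared targets and falls with the squared predictions. A target contains the greedy value at the next state, multiplied by $\gamma$. With probability $p$, that same value is the next prediction. So it adds roughly $\gamma^2$ times its square to the squared norm and then removes $p$ times its square. Since the squared norm cannot become negative, large values must be rare.

This pairing works only if the network changes little between the two uses of the value. The change is governed by the *effective stepsize* $\alpha_t\|\theta_t\|^{2H-2}$. While it is small, the pairing gives $\|\theta_t\|^2=O(1+\sum_{u<t}\alpha_u)$. For $\kappa>1-1/H$, this in turn keeps the effective stepsize small.

### 1.2 Related Works

*Table 1: Stability guarantees without projection or regularization.*

| | Model | Algorithm | Behavior policy | Bounded quantity |
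|---|---|---|---|---|
| Brandfonbrener and Bruna (2020) | Homogeneous | Expected TD flow | Fixed, on-policy | Lower limit of the value norm |
| Meyn (2024) | Linear | Q-learning | Smoothed, $\varepsilon=O((1-\gamma)^2)$ | Weights, almost surely |
| Liu et al. (2025) | Linear | Q-learning | Smoothed, small $\varepsilon$ | Weights, in $L^2$ |
| Theorem 1 | Homogeneous | Q-learning with replay | $\varepsilon$-greedy, $p>\gamma^2$ | Mean square value |
| Theorem 5 | Linear | Q-learning with replay | $\varepsilon$-greedy, $p>\gamma^2$ | Weights, almost surely |

**Control with Function Approximation.** Gordon (2000) proved that an episodic version of linear SARSA converges to a region. Melo et al. (2008) proved convergence of linear Q-learning under a fixed policy whose feature covariance dominates $\gamma^2$ times that of every greedy policy. Our condition resembles theirs, but concerns only the current estimate. The observation that nearly greedy behavior creates a stabilizing drift is due to Meyn (2024). Ramaswamy and Hüllermeier (2022) describe the limits of deep Q-learning, assuming bounded weights. Gopalan and Thoppe (2022) show that $\varepsilon$-greedy Q-learning can settle on poor policies, so stability does not imply optimality.

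**Homogeneity and Norm Dynamics.** Brandfonbrener and Bruna (2020) applied Euler's identity to on-policy temporal-difference (TD) learning in continuous time, and proposed Q-learning as a direction for further work. Yue et al. (2023) use homogeneity to explain divergence on offline data. Ma et al. (2026) use the exact norm recursion of a homogeneous network to convert a nominal stepsize schedule into an effective one. We use this device with a norm that may grow, whereas theirs shrinks. We handle biases with a weighted norm, as in Kunin et al. (2023). Pathwise energy inequalities for linear predictors go back to Hassibi et al. (1996) and, for TD learning, to Schapire and Warmuth (1996).

## 2 Q-Learning and Homogeneity

**Environment.** In round $t$ the agent sees a state $s_t$ and takes one of $A$ actions, $a_t$. The environment returns a reward with $|r_t|\le R$, a next state $s_{t+1}$, and a discount $\gamma_t\in[0,\gamma]$, where $\gamma<1$. The value $\gamma_t=0$ marks the end of an episode. These outputs may depend on the whole history.

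**Algorithm.** Fix a memory length $N\ge1$, a batch size $B\ge1$ and a weight decay $\lambda\ge0$. The stepsizes $\alpha_t>0$ are deterministic and nonincreasing, and $\tau_T=\sum_{t<T}\alpha_t$. The target weights $\theta_t^-$ are any one of $\theta_{t-N+1},\dots,\theta_t$. For $t-N<j\le t$, define

$$q_{t,j}=Q_{\theta_t}(s_j,a_j),\qquad y_{t,j}=r_j+\gamma_j\max_aQ_{\theta_t^-}(s_{j+1},a).$$

The agent draws a list $J_t$ of $B$ indices and sets

$$\theta_{t+1}=(1-\lambda\alpha_t)\theta_t+\frac{\alpha_t}{B}\sum_{j\in J_t}(y_{t,j}-q_{t,j})\,g_{\theta_t}(s_j,a_j),\tag{1}$$

where $g_\theta$ is the gradient returned by backpropagation. The initial weights $\theta_0$ are fixed. For $j<0$, the memory holds an arbitrary trajectory and $\theta_j=\theta_0$. *Online Q-learning* is the case $N=B=1$.

Let $\mathcal F_t$ be the history just before $a_t$ is drawn, and $\mathcal G_t$ the history just before $J_t$ is drawn. Given $\mathcal G_t$, each entry of $J_t$ is uniform on $\{t-N+1,\dots,t\}$. We write

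$$x_t=Q_{\theta_t}(s_t,a_t),\qquad \bar x_t=\mathbb E[x_t^2\mid\mathcal F_t]^{1/2},\qquad v_t=\max_aQ_{\theta_t}(s_t,a).$$

The *mean square value* is $\mathcal M_T=\tau_T^{-1}\sum_{t<T}\alpha_tx_t^2$.

**Homogeneity.** We give the weights an inner product $\langle\theta,\theta'\rangle=\theta^\top\Lambda\theta'$, with $\Lambda$ positive definite, and write $\|\cdot\|$ for its norm. The algorithm does not use $\Lambda$.

**Definition 1 (Homogeneous network).** Let $H\ge1$. The network is *$(H,L)$-homogeneous* if, for all $(s,a)$, all $\rho\ge1$ and all $\|\theta\|,\|\theta'\|\le\rho$,

$$\langle\theta,g_\theta\rangle=HQ_\theta,\qquad \|g_\theta\|\le L\rho^{H-1},\qquad |Q_\theta-Q_{\theta'}|\le L\rho^{H-1}\|\theta-\theta'\|.$$

In particular, $\|Q_\theta\|_\infty\le L\rho^H$, where the supremum is over all $(s,a)$.

**Proposition 1 (Standard networks).** Consider a fully connected or convolutional network with $H$ affine layers, bounded inputs and activation $\sigma(z)=\max(z,\ell z)$, where $0\le\ell\le1$. With or without biases, it is $(H,L)$-homogeneous for some $L$ and $\Lambda$.

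**Constants.** The letters $c,C$ denote positive constants that may change from line to line. They depend only on $H,L,N,R,\gamma,\lambda$ and the parameters of the assumptions in force. In Theorem 1 they may also depend on $\kappa$, and in Theorems 1 and 4 on $\|\theta_0\|$.

Let $Y_t$, $P_t$ and $D_t^2$ be the averages over $j\in J_t$ of $y_{t,j}^2$, $q_{t,j}^2$ and $(y_{t,j}-q_{t,j})^2$. Put

$$E_t^2=D_t^2+\lambda\|\theta_t\|^2,\qquad \Delta_t=\|Q_{\theta_{t+1}}-Q_{\theta_t}\|_\infty .$$

**Lemma 1.** For an $(H,L)$-homogeneous network, the following hold.

1. *Norm iteration:*
$$\|\theta_{t+1}\|^2=\|\theta_t\|^2+\alpha_t\big\{H(Y_t-P_t-D_t^2)-2\lambda\|\theta_t\|^2\big\}+\|\theta_{t+1}-\theta_t\|^2 .$$
2. *Effective stepsize:* if $\rho\ge\max(1,\|\theta_t\|,\|\theta_t^-\|)$ and $\alpha_t\rho^{2H-2}\le\eta\le c$, then
$$\|\theta_{t+1}-\theta_t\|\le C\eta\rho\le\rho,\qquad \|\theta_{t+1}-\theta_t\|^2\le C\alpha_t\eta E_t^2,\qquad \Delta_t\le C\eta E_t .$$

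All proofs are in the Appendix.

## 3 Bounded Values Under Homogeneity

Section 3.1 states the assumptions and Section 3.2 the main bound. Section 3.3 specializes it to the usual exploration rules, and Section 3.4 shows that its hypotheses are sharp.

### 3.1 Assumptions

**Assumption 1 (Mostly Greedy Behavior).** There are $p\in(\gamma^2,1]$ and $\omega\ge0$ such that, in every round,

$$|v_t|\le \bar x_t/\sqrt p+\omega .$$

If a greedy action is taken with conditional probability at least $p$, then $\bar x_t^2\ge pv_t^2$, so the inequality holds with $\omega=0$. Ties may be broken in any way. We write

$$\beta=\frac{\gamma}{\sqrt p},\qquad V=\frac{R+\gamma\omega}{1-\beta},\qquad h=H(1-\beta).$$

The second assumption is needed only for statements about all state–action pairs at once.

**Assumption 2 (Coverage).** The state space is finite, and there are $m\ge1$ and $\mu>0$ with the following property. Given $\mathcal F_t$, each pair $(s,a)$ occurs in one of the rounds $t,\dots,t+m-1$ with probability at least $\mu$.

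This holds in a finite communicating Markov decision process (MDP) whenever each action has probability at least $\varepsilon/A>0$.

### 3.2 The Main Bound

**Theorem 1 (Bounded Values Under Homogeneity).** Let the network be $(H,L)$-homogeneous, let Assumption 1 hold, and let $\lambda\ge0$. Take $\alpha_t=\alpha(t+1)^{-\kappa}$ with $1-1/H<\kappa\le1$ and $\alpha\le c$. With probability at least $1-Ce^{-c/\alpha}$, the following hold.

1. $\limsup_{T\to\infty}\mathcal M_T\le V^2$.
2. With $K=\max(1,\|\theta_0\|^2,hV^2)$, every $T$ satisfies
$$\|\theta_T\|^2+\frac h2\sum_{t<T}\alpha_tx_t^2\le6K(1+\tau_T).$$
3. If Assumption 2 also holds, then $\sum_{t<T}\alpha_t\|Q_{\theta_t}\|_\infty^2\le C(1+\tau_T)$ for every $T$.

**Remark: Unweighted Averages.** For $\kappa<1$ we have $\tau_T/(T\alpha_{T-1})\to1/(1-\kappa)$. Since the stepsizes decrease, part 1 gives $\limsup_T T^{-1}\sum_{t<T}x_t^2\le V^2/(1-\kappa)$.

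**Remark: Stepsizes.** For one hidden layer, $H=2$ and the theorem covers the whole Robbins–Monro range $1/2<\kappa\le1$. The admissible prefactor $\alpha$ depends on $N$, because the network must change little while a transition stays in memory. The weights are not required to stay near their initialization.

### 3.3 Bounded Values Under $\varepsilon$-Greedy and Softmax Exploration

**Corollary 1.** Theorem 1 applies in both of the following cases.

1. The policy is $\varepsilon$-greedy with $\varepsilon(1-1/A)<1-\gamma^2$. Here $p=1-\varepsilon+\varepsilon/A$ and $\omega=0$. If $\varepsilon\le1-\gamma$, then $V\le2R/(1-\gamma)$.
2. The policy is uniform with probability $\varepsilon<1-\gamma^2$, and otherwise softmax at a fixed temperature $\vartheta$. Here $p=1-\varepsilon$ and $\omega=\vartheta\log A$.

For $\gamma=0.99$ and $\varepsilon=0.01$, part 1 gives $V<200R$. This is within a factor of two of the largest possible true value. Part 2 with $\varepsilon=0$ holds for every discount factor and every temperature.

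### 3.4 Sharpness of the Conditions

The lower bounds use online Q-learning on the *chain network*

$$Q_\theta(s,a)=w_H\,\sigma\big(w_{H-1}\cdots\sigma(w_1\phi(s,a))\big),$$

where $\phi$ is a scalar input and all weights start at $1$. For $H=1$ this is a linear model. The stepsizes are $\alpha_t=\alpha(t+1)^{-\kappa}$, and $\lambda=0$ unless stated otherwise.

**Theorem 2 (Divergence Beyond the Threshold).** Let $A\ge2$, let the policy be $\varepsilon$-greedy, and put $p=1-\varepsilon+\varepsilon/A$. If $p<\gamma^2$, there is a finite communicating MDP with zero rewards, and an input map $\phi$, for which the following hold for each $\kappa\in(0,1]$ and all sufficiently small $\alpha$.

1. If $H=1$, then $\|\theta_t\|\to\infty$ and $\mathcal M_T\to\infty$ almost surely. This remains true for sufficiently small $\lambda>0$.
2. If $H\ge2$, then $\sup_t\|Q_{\theta_t}\|_\infty\ge c_0\,\alpha^{-H/(2H-2)}$ almost surely. If also $\ell>0$, then with probability at least $c_0$, both $\|Q_{\theta_t}\|_\infty\to\infty$ and $\mathcal M_T\to\infty$. The constant $c_0>0$ does not depend on $\alpha$.

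If $p=\gamma^2$, then for every $M$ there is a finite communicating MDP with unit rewards on which $\lim_T\mathcal M_T\ge M$ almost surely, for $H=1$, $\kappa\in(1/2,1]$ and small $\alpha$.

So a long-run bound that is independent of the environment exists exactly when $p>\gamma^2$.

**Theorem 3 (The Stepsize Exponent and the Time Average).** Let $\ell>0$, and let there be one action, so that $p=1$.

1. If $0\le\kappa<1-1/H$, then for every $\alpha>0$ there is a deterministic environment, with inputs and rewards in $[0,1]$, in which $|x_t|\to\infty$.
2. If $1-1/H<\kappa\le1$ and $\alpha$ is small, there is such an environment in which $\sup_t|x_t|=\sup_t\|\theta_t\|=\infty$.

## 4 Stability Beyond Time Averages

By Theorem 3, a bound valid at all times needs a further hypothesis. This section gives two.

### 4.1 Deep Networks with Weight Decay

**Theorem 4 (Any Weight Decay Suffices).** Let the network be $(H,L)$-homogeneous, let Assumption 1 hold, and let $\lambda>0$. Put $\rho^2=16\max(1,\|\theta_0\|^2,3hV^2/\lambda)$. For any nonincreasing stepsizes with $\alpha_0\le c$, and every $T$,

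$$\mathbb P\Big(\max_{t\le T}\|\theta_t\|>\rho\Big)\le C\sum_{t<T}e^{-c/\alpha_t}.$$

A small constant stepsize therefore keeps the weights bounded for a time exponential in $1/\alpha$. With $\alpha_t=\alpha(t+1)^{-\kappa}$ and any $\kappa>0$, they stay bounded forever with probability tending to one as $\alpha\to0$.

### 4.2 Linear Models without Weight Decay

For $H=1$ the effective stepsize does not depend on the norm. This gives an almost sure result with no restriction on the initial stepsize.

**Theorem 5 (Stability of Linear Q-Learning).** Let $Q_\theta=\theta^\top\phi(s,a)$, with features that span the weight space. Let $\lambda=0$, and let Assumptions 1 and 2 hold. Suppose that $\tau_t\to\infty$ and $\alpha_t\log t\to0$. Then there is a constant $\rho_*$, independent of $\theta_0$, such that

$$\limsup_{t\to\infty}\|\theta_t\|\le4\rho_*\quad\text{almost surely.}$$

If the features do not span, the theorem applies within their span, and the orthogonal component of $\theta_t$ never changes. Hence linear $\varepsilon$-greedy Q-learning is stable on every finite communicating MDP when $0<\varepsilon(1-1/A)<1-\gamma^2$. By Theorem 2, it is unstable on some such MDP when $\varepsilon(1-1/A)>1-\gamma^2$.

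## 5 Conclusion

An agent that acts greedily with probability above $\gamma^2$ corrects large values faster than bootstrapping amplifies them. Homogeneity turns this into a bound on the mean square value for networks of any width and depth (Theorem 1). The exploration threshold and the stepsize exponent are both sharp (Theorems 2 and 3). With weight decay, or with linear features and coverage, the weights themselves stay bounded (Theorems 4 and 5).

These results do not assert convergence or the quality of the learned policy, and they do not cover adaptive optimizers or the endpoint $\kappa=1-1/H$. We also leave open whether, on a fixed finite MDP, a deep network without weight decay can have rare value spikes of unbounded height.

# Appendix

Appendix A proves the results of Section 2. Appendix B proves an energy inequality on time windows, and Appendix C derives the upper bounds from it. Appendix D proves the lower bounds.

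## A Proofs for Section 2

### A.1 Proof of Proposition 1

Write $z_1=W_1\phi+b_1$ and $z_l=W_l\sigma(z_{l-1})+b_l$. The output $Q$ is a coordinate of $z_H$, which may depend on the action. Each $W_l$ and $b_l$ is linear in its own block of parameters. Let $\Lambda$ be diagonal, with entry $1$ for the parameters of $W_l$ and entry $l$ for those of $b_l$.

Let $\chi_l$ be the backpropagated derivative of $Q$ with respect to $z_l$, with any convention $\sigma'(0)\in[0,1]$. Put $f_l=\chi_l^\top z_l$ and $f_0=\chi_1^\top W_1\phi$, so that $f_H=Q$. Since $\sigma(z)=\sigma'(z)z$, we have $\chi_l^\top W_l\sigma(z_{l-1})=f_{l-1}$ for $l\ge2$. Thus the block of $W_l$ contributes $f_{l-1}$ to $\theta^\top\Lambda g_\theta$, and the block of $b_l$ contributes $l\chi_l^\top b_l=l(f_l-f_{l-1})$. Summing gives

$$\langle\theta,g_\theta\rangle=\sum_{l=1}^H\big(lf_l-(l-1)f_{l-1}\big)=HQ_\theta .$$

If every block has norm at most $\rho\ge1$, induction gives $z_l=O(\rho^l)$ and $\chi_l=O(\rho^{H-l})$. So every block of $g_\theta$ is $O(\rho^{H-1})$. Replacing layer $l$ of $\theta$ by that of $\theta'$ changes $z_l$ by $O(\rho^{l-1}\|\theta-\theta'\|)$, and the later layers are $O(\rho^{H-l})$-Lipschitz. Replacing one layer at a time proves the Lipschitz bound. ∎

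### A.2 Proof of Lemma 1

Expand the square in (1), and use Euler's identity together with $2(y-q)q=y^2-q^2-(y-q)^2$. This gives part 1.

For part 2, Cauchy–Schwarz gives

$$\|\theta_{t+1}-\theta_t\|\le\alpha_t\big(L\rho^{H-1}D_t+\lambda\|\theta_t\|\big)\le C\alpha_t\rho^{H-1}E_t .$$

Also $E_t\le C\rho^H$, because $D_t\le R+2L\rho^H$. The first two claims follow. The third follows from the Lipschitz bound on the ball of radius $2\rho$. ∎

## B The Energy Inequality

For a window $S\le t<T$, write $[z]=\sum_{t=S}^{T-1}\alpha_tz_t$, so that $[1]=\tau_T-\tau_S$. Put $M_t=\|Q_{\theta_t}\|_\infty$.

**Lemma 2 (Energy Inequality).** Let the network be $(H,L)$-homogeneous and let Assumption 1 hold. Fix $S\ge0$, $\xi\in(0,1/2]$ and an $\mathcal F_S$-measurable $\rho\ge1$. Suppose that $\eta:=\alpha_S\rho^{2H-2}\le c\xi^2$. Call $T>S$ *admissible* if $\|\theta_t\|\le\rho$ for $S-N\le t<T$.

Given $\mathcal F_S$, with probability at least $1-Ce^{-c\xi^2/\eta}$, every admissible $T$ satisfies

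$$\|\theta_T\|^2+(1-\xi)h[x^2]+\tfrac12[E^2]\le\|\theta_S\|^2+(1+\xi)hV^2[1]+\xi\rho^2.\tag{2}$$

Under Assumption 2, we may also require that, for a constant $c_1>0$,

$$\|\theta_T\|^2+c_1[M^2]\le\|\theta_S\|^2+2hV^2[1]+2\xi\rho^2.\tag{3}$$

### B.1 Technical Lemmas

The following two facts are standard.

**Lemma 3 (Concentration).** Let $Z_t\in[0,b]$ be adapted to a filtration, and let $\bar Z_t$ be its conditional mean given the preceding $\sigma$-field. Let $\xi\in(0,1]$ and $u>0$. With probability at least $1-2e^{-u}$, all partial sums satisfy

$$\Big|\sum(Z_t-\bar Z_t)\Big|\le\xi\sum\bar Z_t+bu/\xi .$$

*Proof.* We have $e^z\le1+z+z^2$ for $|z|\le1$, and $Z_t^2\le bZ_t$. So for either sign, $\exp\big(b^{-1}\sum\{\pm\xi(Z_t-\bar Z_t)-\xi^2\bar Z_t\}\big)$ is a supermartingale. Apply Ville's maximal inequality. ∎

**Lemma 4 (Shifts).** If $z_t\in[0,b]$ at all indices involved, then for every integer $i$,

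$$\Big|\sum_{t=S}^{T-1}\alpha_t(z_{t+i}-z_t)\Big|\le|i|\,\alpha_Sb .$$

*Proof.* The unweighted partial sums have absolute value at most $|i|b$. Since $\alpha_t$ is nonincreasing, Abel's inequality gives the claim. ∎

### B.2 Proof of Lemma 2

We assume that $\xi$ is below a small constant and that $\eta\le\xi^2$, and prove the inequalities with $C\xi$ in place of $\xi$. Rescaling $\xi$ then gives the statement.

Let $T$ be admissible. By Lemma 1, $\|\theta_T\|\le2\rho$. So every value and target with an index between $S-N+1$ and $T$ is at most $C\rho^H$ in absolute value. For $j<0$ put $\bar x_j=|v_j|$, so that the inequality of Assumption 1 holds at these indices too.

*Step 1: the norm.* Summing Lemma 1 and using $H\ge1$ gives

$$\|\theta_T\|^2-\|\theta_S\|^2\le H\big([Y]-[P]\big)-(1-C\eta)[E^2].\tag{4}$$

*Step 2: sampling noise.* The conditional means of $Y_t$ and $P_t$ given $\mathcal G_t$ are

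$$\bar Y_t=\frac1N\sum_{t-N<j\le t}y_{t,j}^2,\qquad \bar P_t=\frac1N\sum_{t-N<j\le t}q_{t,j}^2 .$$

Multiply each of $\alpha_tY_t$, $\alpha_tP_t$ and $\alpha_tx_t^2$ by the $\mathcal F_t$-measurable indicator that $t+1$ is admissible. The products lie in $[0,C\eta\rho^2]$. Apply Lemma 3 to each with $u=\xi^2/\eta$. With probability at least $1-6e^{-\xi^2/\eta}$, every admissible $T$ satisfies

$$\begin{aligned}
[Y]&\le(1+\xi)[\bar Y]+C\xi\rho^2,\\
[P]&\ge(1-\xi)[\bar P]-C\xi\rho^2,\\
[x^2]&\ge(1-\xi)[\bar x^2]-C\xi\rho^2 .
\end{aligned}\tag{5}$$

The rest of the proof of (2) is pathwise.

*Step 3: movement of the network.* Let $d_t$ be the maximum of $\|Q_{\theta_i}-Q_{\theta_{i'}}\|_\infty$ over $t-N<i,i'\le t+1$. For $S+N\le t<T$, Lemma 1 gives $d_t\le C\eta\sum_{t-N<i\le t}E_i$, and $\alpha_t\le\alpha_i$ for these $i$. In the first $N$ rounds of the window, $d_t\le C\rho^H$. Therefore

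$$[d^2]\le C\eta^2[E^2]+C\eta\rho^2 .\tag{6}$$

*Step 4: pairing targets with predictions.* Let $t-N<j\le t$. By the definition of $d_t$ and Assumption 1,

$$|q_{t,j}-x_j|\le d_t,\qquad |y_{t,j}|\le R+\gamma|v_{j+1}|+d_t\le(1-\beta)V+\beta\bar x_{j+1}+d_t .$$

Young's inequality and convexity of the square give

$$\begin{aligned}
q_{t,j}^2&\ge(1-\xi)x_j^2-d_t^2/\xi,\\
y_{t,j}^2&\le(1+\xi)\big\{(1-\beta)V^2+\beta\bar x_{j+1}^2\big\}+2d_t^2/\xi .
\end{aligned}$$

Average over $j$ and sum over the window. By Lemma 4, replacing the indices $j$ and $j+1$ by $t$ costs at most $C\alpha_S\rho^{2H}=C\eta\rho^2$. Hence

$$\begin{aligned}
[\bar P]&\ge(1-\xi)[x^2]-[d^2]/\xi-C\eta\rho^2,\\
[\bar Y]&\le(1+\xi)\big\{(1-\beta)V^2[1]+\beta[\bar x^2]\big\}+2[d^2]/\xi+C\eta\rho^2 .
\end{aligned}$$

Combine these with (5), (6) and $\eta\le\xi^2$ to get

$$H\big([Y]-[P]\big)\le(1+C\xi)hV^2[1]-(1-C\xi)h[x^2]+C\xi[E^2]+C\xi\rho^2 .$$

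Substituting into (4) proves (2).

*Step 5: coverage.* Suppose Assumption 2 holds. Choose, by a fixed rule, a pair at which $|Q_{\theta_t}|=M_t$. Let $U_t$ indicate that this pair occurs in rounds $t,\dots,t+m-1$. Then $U_t$ is $\mathcal F_{t+m}$-measurable and $\mathbb E[U_t\mid\mathcal F_t]\ge\mu$.

Apply Lemma 3 to $\alpha_tM_t^2U_t$, stopped as in Step 2, along each residue class modulo $m$. Use $1/2$ as its parameter $\xi$, and the same $u$ as before. With probability at least $1-2me^{-\xi^2/\eta}$, every admissible $T$ satisfies

$$\tfrac\mu2[M^2]\le[M^2U]+C\xi\rho^2 .$$

For $t\le T-m$ we have $M_tU_t\le\sum_{i=t}^{t+m-1}(|x_i|+\Delta_i)$. The remaining rounds contribute at most $C\eta\rho^2$ to $[M^2U]$. Apply Lemma 4 to the sequence $x_i^2+\Delta_i^2$, set to zero for $i\ge T$, and use $\Delta_i\le C\eta E_i$. This gives

$$[M^2]\le C\big([x^2]+[E^2]\big)+C\xi\rho^2 .$$

Adding a small multiple of this inequality to (2) proves (3). ∎

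## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 1

*Effective stepsizes.* Assume $\alpha\le1$. Choose $\kappa'<1$ with $1-1/H<\kappa'\le\kappa$, and put $\nu=\kappa'/(1-\kappa')-(H-1)>0$. Since $1+\tau_t\le C(t+1)^{1-\kappa'}$,

$$\alpha_t\le C\alpha\,(1+\tau_t)^{-(H-1+\nu)}.\tag{7}$$

For $k\ge0$, let $S_k$ be the first $t$ with $1+\tau_t\ge2^k$. Then $S_0=0$, the $S_k$ increase strictly, and $\tau_{S_k}<2^k$. Apply Lemma 2 at time $S_k$ with

$$\rho_k^2=8K2^k,\qquad \xi_k=\tfrac18\,2^{-\nu k/4}.$$

By (7), the effective stepsize satisfies $\eta_k\le C\alpha2^{-\nu k}$. Thus $\xi_k^2/\eta_k\ge c\,2^{\nu k/2}/\alpha$. For small $\alpha$ the lemma applies to every $k$, and its failure probabilities sum to at most $Ce^{-c/\alpha}$. We work on the event that no application fails.

*Parts 2 and 3.* We show by induction on $T$ that $\|\theta_T\|\le\rho_k$ whenever $S_k<T\le S_{k+1}$. Note that $\|\theta_0\|\le\rho_0$. By the induction hypothesis, $\min(T,S_{i+1})$ is admissible for window $i$, for each $i\le k$. Sum (2) over these windows and use $\tau_T<2^{k+1}$:

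$$\|\theta_T\|^2+\frac h2\sum_{t<T}\alpha_tx_t^2\le K+\frac32K\tau_T+\sum_{i\le k}\xi_i\rho_i^2\le K+3K2^k+2K2^k\le6K2^k .$$

This is less than $\rho_k^2$, which closes the induction. Since $2^k\le1+\tau_T$, part 2 follows. Summing (3) over the same windows gives part 3.

*Part 1.* Fix $k$ and sum (2) over the windows from $S_k$ onward. For $T>S_k$,

$$(1-\xi_k)h\sum_{S_k\le t<T}\alpha_tx_t^2\le\|\theta_{S_k}\|^2+(1+\xi_k)hV^2\tau_T+16K\xi_k(1+\tau_T).$$

Divide by $\tau_T$, let $T\to\infty$, and then let $k\to\infty$. ∎

### C.2 Proof of Corollary 1

An $\varepsilon$-greedy policy takes a greedy action with probability at least $1-\varepsilon+\varepsilon/A$. If $\varepsilon\le1-\gamma$, then $\beta\le\sqrt\gamma$, and so $1-\beta\ge(1-\gamma)/2$.

For part 2, let $\pi$ be the softmax distribution at $s_t$, and write $Q(a)=Q_{\theta_t}(s_t,a)$. Then

$$\sum_a\pi(a)Q(a)=\vartheta\log\sum_ae^{Q(a)/\vartheta}+\vartheta\sum_a\pi(a)\log\pi(a)\ge v_t-\vartheta\log A .$$

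This mean is also at most $v_t$. Hence $|v_t|\le(\sum_a\pi(a)Q(a)^2)^{1/2}+\vartheta\log A\le\bar x_t/\sqrt{1-\varepsilon}+\vartheta\log A$. ∎

### C.3 Proof of Theorem 4

Apply Lemma 2 at every $S<T$, with the given $\rho$ and $\xi=1/2$. The total failure probability is at most the stated bound.

Suppose that no application fails, and that $T'\le T$ is the first time with $\|\theta_{T'}\|>\rho$. Let $S-1$ be the last earlier time at which the norm is at most $\rho/4$. For small $\alpha_0$, Lemma 1 gives $\|\theta_S\|\le\rho/2$, so $S<T'$. For $S\le t<T'$ we have $\frac12E_t^2\ge\lambda\rho^2/32\ge\frac32hV^2$. Then (2) gives $\|\theta_{T'}\|^2\le\rho^2/4+\rho^2/2$, a contradiction. ∎

### C.4 Proof of Theorem 5

Since the features span, $M_t\ge c_2\|\theta_t\|$ for some $c_2>0$. Choose $\rho_*\ge1$ with $c_1c_2^2\rho_*^2/16\ge2hV^2+1$, and put $n_t=\max_{t-N\le i\le t}\|\theta_i\|$.

Apply Lemma 2 at every large $S$, with $\xi=1/4$ and $\rho=2\max(n_S,\rho_*)$. Here $\eta=\alpha_S$, and $\sum_Se^{-c/\alpha_S}<\infty$. By Borel–Cantelli, almost surely (3) holds for all large $S$.

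Take a large $S$ with $n_S\ge\rho_*$. Let $T$ be the first later time at which $\|\theta_T\|>\rho$ or $n_T<\rho/4$. By Lemma 1, each step in $[S,T)$ has length at most $\rho/(8N)$. So $\|\theta_t\|\ge n_t-\rho/8\ge\rho_*/4$ for $S+N\le t<T$. For every finite $T'\in(S,T]$, inequality (3) gives

$$\|\theta_{T'}\|^2\le\tfrac34\rho^2+(2hV^2+1)N\alpha_S-(\tau_{T'}-\tau_S)\le\rho^2-(\tau_{T'}-\tau_S).$$

Therefore $T$ is finite and $\|\theta_T\|\le\rho$. It follows that $n_T<n_S/2$, and that $n_t\le2n_S$ on $[S,T]$.

Repeating this argument brings $n_t$ below $\rho_*$. Whenever it next reaches $\rho_*$, Lemma 1 shows that it is less than $2\rho_*$. It then stays below $4\rho_*$ until it falls below $\rho_*$ again. ∎

## D Proofs of the Lower Bounds

Suppose that all weights of the chain network equal $w\ne0$, and that $\phi\ge0$. Then $Q=w^H\phi$ if $w>0$, and $Q=bw^H\phi$ if $w<0$, where $b=\ell^{\lfloor H/2\rfloor}$. Every partial derivative equals $Q/w$, so the weights remain equal. We write $w_t$ for their common value in round $t$, and $\phi_t=\phi(s_t,a_t)$. Put $k=2H-2$ and $e_t=\alpha_t|w_t|^k$. Note that $\alpha_{t+1}\ge\alpha_t/2$.

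### D.1 Proof of Theorem 2

*The MDP.* The construction extends the two-state example of Tsitsiklis and Van Roy (1996) to a ladder with states $0,\dots,n$. One action, *climb*, leads from $s$ to $s+1$ if $s<n$, and from $n$ to $0$. All other actions lead to $0$. The discount is always $\gamma$. The input is $\phi(s,\text{climb})=p^{-s/2}$, and $\phi=0$ for the other actions.

While $w_t>0$, climbing is the only greedy action, and it is taken with probability $p$. The state–action process then agrees with a fixed irreducible aperiodic chain. Its stationary state distribution is $\pi(s)=\pi(0)p^s$, with $\pi(0)\ge1-p$. With zero rewards, the update is $w_{t+1}=w_t(1+e_tZ_t)$, where

$$Z_t=\begin{cases}(\beta-1)p^{-s}&\text{for a climb at }s<n,\\ \gamma p^{-n/2}-p^{-n}&\text{for a climb at }n,\\ 0&\text{otherwise.}\end{cases}$$

The stationary mean of $Z_t$ is

$$\zeta=\pi(0)\,p\,\big\{n(\beta-1)-1+\gamma p^{n/2}\big\}.$$

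If $p<\gamma^2$, then $\beta>1$. We take $n\ge1/(\beta-1)$, so that $\zeta>0$. By the ergodic theorem and Abel summation, $\tau_T^{-1}\sum_{t<T}\alpha_tZ_t\to\zeta$ almost surely along the fixed chain.

Whatever the weights are, the agent climbs by exploration independently in each round with probability $\varepsilon/A>0$. So if $H=1$ or $\ell>0$, then $|w_t|\to\infty$ almost surely implies $\mathcal M_T\to\infty$.

*Part 1.* For $H=1$, the update with weight decay is $w_{t+1}=w_t(1+\alpha_t(Z_t-\lambda))$. For small $\alpha$ the weight stays positive. Since $\sum_{t<T}\alpha_t^2=o(\tau_T)$, we get $\tau_T^{-1}\log w_T\to\zeta-\lambda$. This is positive when $\lambda<\zeta$.

*Part 2: reaching a large value.* Let $H\ge2$. By Taylor's theorem, there is $e_*>0$ such that, for $0\le e\le e_*$ and every possible value $Z$ of $Z_t$,

$$1+eZ\ge\tfrac12,\qquad(1+eZ)^{-k}\le1-ke(Z-\zeta/2).$$

Let $T_*$ be the first time with $e_t>e_*$. For $t<T_*$ we have $w_{t+1}>0$ and

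$$w_{t+1}^{-k}\le w_t^{-k}-k\alpha_t(Z_t-\zeta/2).$$

The sums $\sum_{t<T}\alpha_t(Z_t-\zeta/2)$ tend to $+\infty$, so $T_*<\infty$ almost surely. At that time, $\|Q_{\theta_t}\|_\infty\ge w_t^H\ge(e_*/\alpha)^{H/k}$.

*Part 2: escaping to infinity.* Let $\ell>0$. For either sign of $w_t$, the update is $w_{t+1}=w_t(1+e_tZ_t')$, where $Z_t'$ is one of $Z_t$, $b^2Z_t$ and $-b^2\phi_t^2$. The last case occurs when $w_t^H<0$, because the greedy value is then zero. So there is $z_0>0$ such that $|Z_t'|\ge z_0$ in a climbing round, and $Z_t'=0$ in every other round.

Put $G=\lceil A/\varepsilon\rceil$ and choose $e^*$ with $e^*z_0\ge1+2^{G+1}$. If $e_t\ge e^*$, a climb gives $e_{t+1}\ge2^Ge_t$, and any other action gives $e_{t+1}\ge e_t/2$. Consider the random walk that moves by $+G$ when the agent climbs by exploration, and by $-1$ otherwise. It has positive drift. So with a fixed positive probability, it never falls below its starting point and tends to infinity. Started at a time with $e_t\ge e^*$, this event forces $e_t\to\infty$, and hence $|w_t|\to\infty$.

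It remains to pass from $e_*$ to $e^*$. Choose an integer $I$ such that

$$\tfrac12e_*\big(1+\tfrac12e_*(\beta-1)\big)^{kI}\ge e^* .$$

For each fixed $t$, we have $e_t\to0$ uniformly over trajectories as $\alpha\to0$. So $T_*\ge2I$ for small $\alpha$, and then $\alpha_{T_*+2I}\ge\alpha_{T_*}/2$. With probability $(p(1-p))^I$, the $2I$ rounds from $T_*$ alternate between a non-climbing action and a climb from state $0$. During these rounds $w_t$ does not decrease, so $e_t\ge e_*/2$. Each climb then multiplies $w_t$ by at least $1+e_*(\beta-1)/2$. Hence $e_{T_*+2I}\ge e^*$. Neither probability depends on $\alpha$, which proves part 2.

*The case $p=\gamma^2$.* Take $H=1$, any $n\ge1$, and all rewards equal to $1$. Then $w_{t+1}=w_t+\alpha_t(Z_tw_t+\phi_t)$, which stays positive for small $\alpha$. Now $-\pi(0)p\le\zeta<0$.

We use the convergence theorem for linear stochastic approximation (Tsitsiklis and Van Roy, 1997, Theorem 2). It applies to a recursion of this form driven by a finite irreducible aperiodic chain, when $\zeta<0$ and the stepsizes are nonincreasing with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. It gives $w_t\to\mathbb E[\phi]/|\zeta|$ almost surely, with the expectation taken in stationarity. This limit is at least $1$, since $\mathbb E[\phi]\ge\pi(0)p$. Therefore

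$$\lim_{T\to\infty}\mathcal M_T\ge\mathbb E[\phi^2]=\pi(0)\,p\,(n+1)\ge p(1-p)(n+1),$$

which exceeds $M$ for large $n$. ∎

### D.2 Proof of Theorem 3

Let $s_t=t$, and let every episode last one round, so that $\gamma_t=0$. The run is deterministic, so the inputs below can be fixed in advance. We use two kinds of rounds.

- A *growth round* is used when $w_t\ge1$. It has $r_t=1$ and $\phi_t=w_t^{-H}/2$. Then $w_{t+1}=w_t+\alpha_t/(4w_t)$. So $w_{t+1}^2\ge w_t^2+\alpha_t/2$, and $w_{t+1}^2\le w_t^2+\alpha_t$ if $\alpha_t\le1$.
- A *probe round* has $r_t=0$ and $\phi_t=1$. Then $|x_t|\ge b|w_t|^H$. The weight is multiplied by $1-e_t$ if $w_t>0$, and by $1-b^2e_t$ if $w_t<0$.

*Part 1.* Here $H\ge2$. Under growth rounds alone, $w_t^2\ge\tau_t/2\ge t\alpha_t/2$. Thus $e_t\ge\alpha_t^H(t/2)^{H-1}$, which tends to infinity because $\kappa H<H-1$. Once $b^2e_t\ge3$, use probe rounds forever. Each one at least doubles $|w_t|$ and gives $e_{t+1}\ge2^{k-1}e_t\ge e_t$. Hence $|x_t|\to\infty$.

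*Part 2.* For $i=2,3,\dots$, use growth rounds until $w_t\ge i$, and then one probe round. Each stage ends because $\tau_t\to\infty$. We check by induction that $1\le w_t^2\le1+\tau_t$ and $w_t>0$. Given these bounds, (7) yields $e_t\le1/2$ for small $\alpha$. So a probe round reduces $w_t$ by at most half and leaves it at least $1$, and a growth round also preserves the bounds. At the probe of stage $i$ we have $w_t\ge i$ and $x_t\ge i^H$. ∎
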